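# On the Number of Flows Needed for the Convex Hull of a Union of Path Polyhedra

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $H$ be a set of source-sink pairs in a directed network with arc set $E$, and let $C$ be the convex hull of the union of their path polyhedra. Balas showed that one flow describes $C$ if the pairs have a common source or a common sink. We determine what an arbitrary $H$ requires. If $b$ is the least number of bicliques covering $H$, then $b$ flows suffice. Our main result is that, in the worst case, no linear formulation does asymptotically better: for every fixed $H$ and $\varepsilon>0$ there are arbitrarily large networks on which every exact extended formulation of $C$ has at least $(b-\varepsilon)|E|$ inequalities. If the multipliers of the pairs must be kept as variables, the vertex cover number of $H$ replaces $b$. We also show that the path relaxation of multiway cut, on the complete graph with $n$ nodes and $2\le k\le n/2$ terminals, needs $\Theta(n^2\log k)$ inequalities.

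## 1. The Result

Let $G=(V,E)$ be a directed graph with node-arc incidence matrix $A$. Let $H$ be a nonempty set of ordered pairs of distinct nodes, and let $S$ and $T$ be the sets of sources and sinks occurring in $H$. Each pair $p=(s,t)\in H$ has a path polyhedron

$$P_p:=\{x\in\mathbb R^E\mid Ax=e_s-e_t,\ x\ge0\},$$

which we assume nonempty. Put $C:=\operatorname{conv}\bigcup(P_p:p\in H)$, and call a directed path joining a pair of $H$ an *$H$-path*. By flow decomposition, $C$ is the convex hull of the incidence vectors of $H$-paths, plus the cone generated by those of directed cycles.

A *formulation* of a polyhedron is a linear system, possibly with additional variables, whose solution set projects exactly onto it. Its *size* is the number of its inequalities. Equations and variables are not counted.

The general disjunctive formulation [1] of $C$ uses one flow per pair, and has size about $|H||E|$. At the other extreme is the system

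$$Ax=\sum_{(s,t)\in H}\lambda_{st}(e_s-e_t),\qquad \sum_{p\in H}\lambda_p=1,\qquad x,\lambda\ge0, \tag{1}$$

which uses one flow but is in general only a relaxation. Jeroslow [9], Blair [3], Balas [2] and later Vielma [15] gave conditions under which aggregated systems of this kind are exact. In particular, by Theorem 2 of [2], (1) is exact in every network if the pairs share their source or share their sink.

This leaves a question for every other $H$. How many flows are needed, and can a formulation that is not built from flows be smaller?

A *biclique* of $H$ is a subset of $H$ of the form $S'\times T'$. Let $b=b(H)$ be the least number of bicliques with union $H$, and let $S_j\times T_j$, $j=1,\dots,b$, be such a cover. The familiar device of a supersource and a supersink gives an upper bound.

**Theorem 1.** *In every network, the system*

$$\begin{gathered}x=\sum_{j=1}^b x^j,\qquad Ax^j=\sum_{s\in S_j}\alpha^j_se_s-\sum_{t\in T_j}\beta^j_te_t\quad(j=1,\dots,b),\\ \sum_{j=1}^b\sum_{s\in S_j}\alpha^j_s=1,\qquad x^j,\alpha^j,\beta^j\ge0\end{gathered}\tag{2}$$

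*is a formulation of $C$, of size at most $b\,(|E|+|S|+|T|)$.*

*Proof.* In a solution of (2), $x^j$ decomposes into cycles and paths from $S_j$ to $T_j$. The paths have total weight $\sum_s\alpha^j_s$, and all are $H$-paths. Hence $x\in C$. Conversely, any $H$-path can be placed in a flow whose biclique contains its pair, and any cycle can be added to any flow. ∥

Our main result is that the factor $b$ is best possible for every $H$, with no restriction on the structure of the formulation.

**Theorem 2.** *For every $H$ and every $\varepsilon>0$ there are networks $G=(V,E)$, with $|E|$ arbitrarily large, in which every formulation of $C$ has size at least $(b(H)-\varepsilon)|E|$. If $S\cap T=\emptyset$, the networks can be taken acyclic.*

Thus the asymptotic worst-case number of inequalities per arc is an integer, namely $b(H)$. Computing it is NP-hard, by a theorem of Orlin [12]. The networks in the proof are very large compared with $H$. Section 4 gives a bound of the right order on small graphs for one important case.

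The closest earlier lower bound that we know is due to Conforti, Di Summa and Faenza [5]. They construct pairs of polytopes in $\mathbb R^d$ for which every polynomial-size formulation of the convex hull needs $\Omega(d)$ additional variables. Fiorini and Pashkovich [8] prove lower bounds for formulations that are required to be uncapacitated flows. For unrestricted formulations, Pelleriti and Pokutta [13] recently went beyond the dimension bound for the spanning tree polytope. We know of no earlier result on how the size needed for $C$ depends on $H$.

It may seem evident that the requirements of different arcs must add up. However, inequalities can be shared even between the factors of a Cartesian product, as Shitov discovered, and Liu [10] showed that this can save a constant fraction of the size. Ruling out such sharing is the main task below.

## 2. The Lower Bound

The *nonnegative rank* of a matrix is the least number of nonnegative vectors of which all its rows are nonnegative combinations. It is invariant under transposition. We use the easy half of a theorem of Yannakakis [16].

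**Lemma 3.** *Suppose a polyhedron $X$ has a formulation of size $r$. If $x_j\in X$ and the affine functions $f_i$ are nonnegative on $X$, then the matrix $(f_i(x_j))$ has nonnegative rank at most $r+1$.*

*Proof.* By Farkas' lemma, each $f_i$ agrees on the solution set of the formulation with a nonnegative combination of the $r$ slacks and the constant 1. Evaluate this at a fixed extension of each $x_j$. ∥

We now describe the networks, assuming for the moment that $S\cap T=\emptyset$. Let $L,D,\gamma\ge2$ be integers. By Erdős and Sachs [7], there is an $LD$-regular graph on $N\le4(LD)^\gamma$ nodes with no cycle of length at most $\gamma$. Its bipartite double cover also has no such cycle, and by König's theorem it splits into $L$ edge-disjoint $D$-regular spanning subgraphs.

Let $V_0,\dots,V_L$ be disjoint copies of the two sides of the double cover, taken alternately. Direct arcs from $V_{i-1}$ to $V_i$ along the $i$-th subgraph. These $m:=LND$ arcs are the *inner arcs*. Since they come from distinct edges, any $\gamma$ or fewer of them form a forest when directions are ignored. To complete $G$, add all arcs from $S$ to $V_0$ and from $V_L$ to $T$.

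A *route* is a directed path from $V_0$ to $V_L$. An $H$-path is specified by a pair $p$ and a route $R$, and we write it as $(p,R)$. Every inner arc lies on $D^{L-1}$ routes. Any three distinct nodes lie on at most $D^{L-2}$ routes.

Let $\sigma$ colour the nodes of the layers with 0 and 1. An inner arc is an *ascent* if it goes from colour 0 to colour 1, a *descent* if it goes from 1 to 0, and *level* otherwise. For $t\in T$ put $S(t):=\{s\mid(s,t)\in H\}$ and

$$f_{t,\sigma}(x):=x(\text{ascents})+x(\text{arcs from }S(t)\text{ to colour }1)-x(\text{arcs from colour }1\text{ to }t).$$

Suppose $R$ runs from $v_0$ to $v_L$. Its numbers of descents and ascents satisfy $\operatorname{des}R=\operatorname{asc}R+\sigma(v_0)-\sigma(v_L)$. Hence for $p'=(s',t')\in H$,

$$f_{t,\sigma}(p',R)=\begin{cases}\operatorname{des}R&\text{if }t'=t,\\ \operatorname{asc}R&\text{if }s'\notin S(t),\\ \operatorname{asc}R+\sigma(v_0)&\text{otherwise.}\end{cases}\tag{3}$$

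These values lie in $[0,L]$, so $f_{t,\sigma}\ge0$ on $C$. They are at most 1 when $R$ is monochromatic. Let $F$ be the matrix (3), with rows $(t,\sigma)$ and columns $(p',R)$, and let $h:=|H|$.

**Lemma 4.** *For every $\varepsilon\in(0,1)$ there are $L$ and $\gamma$ such that, for all sufficiently large $D$, the nonnegative rank of $F$ is at least $(1-4h\varepsilon)\,bm$.*

We will assign each term of a factorization to at most one arc, and show that the terms assigned to a typical arc yield a biclique cover. If many arcs relied on terms assigned elsewhere, those terms would accumulate along monochromatic routes, where (3) leaves no room for them. The use of sunflowers against random colourings in Steps 1 and 3 is borrowed from Razborov [14].

*Proof.* Choose positive integers in the following order:

- $k_0$, such that $k2^{1-k}\le\varepsilon/(2b)$ for all $k>k_0$;
- $c:=\lceil bk_0/\varepsilon\rceil$;
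- $k_1\ge k_0$, such that $k2^{c+2-\sqrt k}\le\varepsilon/(2b)$ for all $k>k_1$;
- $\gamma:=c+k_1$ and $L:=\lceil 2^{c+7}ch/\varepsilon\rceil$.

Put

$$\eta:=\frac1{8cL},\qquad M:=(D/2)^{L-1},\qquad \ell:=\lceil(\log D)^2\rceil .$$

Asymptotic notation refers to $D\to\infty$. Note that $N$ and $m$ are bounded by polynomials in $D$. In this proof, "arc" means inner arc.

Let $\mathcal G$ be a family of nonnegative functions $g(p,R)$ such that every row of $F$ is a nonnegative combination of them. We may assume that $|\mathcal G|\le bm$ and that each $g$ has maximum 1. The coefficients in these combinations are then at most $L$. Write $\bar g(p,a)$ for the average of $g(p,R)$ over the routes through the arc $a$.

*Step 1: Kernels.* Fix $g$ and $p$, and let $\mathcal R$ be the set of routes with $g(p,R)>0$. A set $K$ of at most two nodes, possibly empty, is a *kernel* of $(g,p)$ if $\ell$ routes of $\mathcal R$ contain $K$ and are pairwise node-disjoint outside $K$.

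Suppose $|K|\le2$ and $K$ is not a kernel. Take a maximal family of routes of $\mathcal R$ that contain $K$ and are disjoint outside it. Their nodes outside $K$ form a set $Z(K)$ of size at most $\ell(L+1)$, which meets every route of $\mathcal R$ containing $K$. Therefore a route of $\mathcal R$ that contains no kernel contains distinct nodes

$$z_1\in Z(\emptyset),\qquad z_2\in Z(\{z_1\}),\qquad z_3\in Z(\{z_1,z_2\}).$$

Call $R$ *exceptional for $p$* if, for some $g$, we have $g(p,R)>0$ but $R$ contains no kernel of $(g,p)$. The number of such routes is at most

$$bm\,\ell^3(L+1)^3D^{L-2}=o(mM).\tag{4}$$

*Step 2: Homes and bicliques.* Let $\Gamma(g,p)$ be the set of arcs whose two ends form a kernel of $(g,p)$. Given $g$, consider all $(p,a)$ with $\Gamma(g,p)=\{a\}$. If there are any, choose one, $(p_g,a_g)$, that maximizes $\bar g(p,a)$. Call $a_g$ the *home* of $g$, and put

$$S_g:=\{s\mid \bar g((s,t),a_g)>\eta\text{ for some }(s,t)\in H\},\qquad T_g:=\{t\in T\mid S_g\subseteq S(t)\}.$$

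Then $S_g\times T_g$ is a biclique of $H$. Say that an arc *covers* $p$ if it is the home of some $g$ with $p\in S_g\times T_g$.

An arc that covers every pair is the home of at least $b$ functions, and no function has two homes. It therefore suffices to prove:

$$\text{for each }p\in H,\text{ at most }4\varepsilon m\text{ arcs fail to cover }p.\tag{5}$$

*Step 3: Typical colourings.* Choose $\sigma$ uniformly at random. An *inversion* consists of a node of colour 1 and a node of colour 0 in a later layer. Call $\sigma$ *typical* if the following hold for all $g$ and $p$.

(a) If some kernel of $(g,p)$ is not an inversion, then $g(p,R)>0$ for some route $R$ without descents.

(b) Let $\varphi$ be $g(p,\cdot)$ or the constant 1, and let $\bar\varphi(a)$ be its average over the routes through an arc $a$. Prescribe a colour for each of the $L-1$ layers not met by $a$. Then the sum of $\varphi$ over the routes through $a$ that obey the prescription differs from $M\bar\varphi(a)$ by at most $\eta M$.

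We claim that $\sigma$ is typical with probability $1-o(1)$. There are only polynomially many conditions, so it suffices to show that each fails with superpolynomially small probability.

For (a), condition on the colours of a kernel. If it is not an inversion, these colours extend to a nondecreasing sequence of $L+1$ colours. Each of the $\ell$ routes defining the kernel receives this sequence independently, with probability at least $2^{-L-1}$. The failure probability is thus at most $(1-2^{-L-1})^\ell$.

For (b), the sum has expectation $M\bar\varphi(a)$ and does not depend on the colours of the ends of $a$. Recolouring another node $z$ changes it by at most the number $n_z$ of routes through $a$ and $z$. Since $n_z\le D^{L-2}$ and $\sum n_z\le LD^{L-1}$, the bounded differences inequality [11] bounds the failure probability by

$$2\exp\Big(-2\eta^2M^2\big/\sum n_z^2\Big)\le2\exp\big(-2\eta^2D/(4^{L-1}L)\big).$$

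This proves the claim.

*Step 4: Isolating an arc.* From now on fix $p=(s,t)$. Put $k(g):=|\Gamma(g,p)|$, and call $g$ *small* if $k(g)\le k_0$ and *large* otherwise. Let

$$\psi(k):=2^{1-k}\quad(k_0<k\le k_1),\qquad \psi(k):=2^{c+2-\sqrt k}\quad(k>k_1).$$

Call an arc $a$ *regular* if

(i) at most $c$ small $g$ have $a\in\Gamma(g,p)$;

(ii) the sum of $\psi(k(g))$ over the large $g$ with $a\in\Gamma(g,p)$ is at most $1/2$;

(iii) at most $M/4$ routes through $a$ are exceptional for $p$.

Condition (i) fails for at most $bmk_0/c\le\varepsilon m$ arcs. The sums in (ii) total at most $bm\cdot\varepsilon/(2b)$ over all arcs, so (ii) fails for at most $\varepsilon m$ arcs. By (4), condition (iii) fails for $o(m)$ arcs. Hence for large $D$ at most $3\varepsilon m$ arcs are not regular.

Let $a$ be regular. For each small $g$ with $a\in\Gamma(g,p)$, select at most one *partner* of $a$, as follows. If $k(g)\ge2$, select another arc of $\Gamma(g,p)$. If $k(g)=1$ and $a_g\ne a$, select $a_g$. There are at most $c$ partners, all different from $a$.

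Say that $\sigma$ *isolates* $a$ if

(I) $a$ is a descent and all its partners are level;

(II) no large $g$ with $a\in\Gamma(g,p)$ has all arcs of $\Gamma(g,p)$ descents.

In a forest, the colour of one given node and the indicators of the arcs being level are independent fair bits. Since $a$ and its partners form a forest, (I) has probability at least $2^{-c-2}$.

Take a large $g$ with $a\in\Gamma(g,p)$, and let $k=k(g)$. Given (I), the probability that all arcs of $\Gamma(g,p)$ are descents is at most $\psi(k)$. Indeed:

- If one of these arcs is a partner, the probability is 0.
- If none is and $k\le k_1$, these arcs and the partners number at most $\gamma$ and so form a forest. This gives the bound $2^{1-k}$.
- If $k>k_1$, the event prescribes the colours of at least $\sqrt k$ nodes. Its conditional probability is therefore at most $2^{-\sqrt k}/2^{-c-2}$.

By (ii), it follows that

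$$\Pr[\sigma\text{ isolates }a]\ge2^{-c-3}.\tag{6}$$

*Step 5: Counting.* Let $X$ be the set of regular arcs that fail to cover $p$. We show that a typical $\sigma$ isolates at most $8chm/L$ arcs of $X$.

Fix a typical $\sigma$ and write $f_{t,\sigma}=\sum w_gg$ with $0\le w_g\le L$. If $w_g>0$, then by (3) the function $g(p,\cdot)$ vanishes on routes without descents. By (a), every kernel of $(g,p)$ is then an inversion. In particular, all arcs of $\Gamma(g,p)$ are descents.

Let $a\in X$ be isolated. Consider the routes through $a$ with colour sequence

$$0,\dots,0,\ \mathbf 1,\ \mathbf 0,\ 1,\dots,1,$$

where the bold entries belong to the ends of $a$. By (b) and (iii), at least $(1-\eta)M-M/4\ge M/2$ of them are not exceptional. On each such route $R$ we have $f_{t,\sigma}(p,R)=1$, and the ends of $a$ form the only inversion.

If $w_gg(p,R)>0$ for such a route, then $R$ contains a kernel of $(g,p)$. This kernel is an inversion, so $a\in\Gamma(g,p)$. Since all arcs of $\Gamma(g,p)$ are descents, (I) and (II) force $\Gamma(g,p)=\{a\}$.

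By (i) there are at most $c$ such functions. For one of them, the sum of $w_gg(p,R)$ over these routes is at least $M/(2c)$. Fix this $g$. From (b) and $w_g\eta\le1/(8c)$ we get

$$w_g\,\bar g(p,a)\ge\frac3{8c},\qquad\text{and hence}\qquad \bar g(p,a)>\eta.\tag{7}$$

Suppose that $a_g=a$. Then $s\in S_g$ by (7). Let $p'=(s',t')\in H$ with $s'\notin S(t)$. By (3), $g(p',\cdot)$ vanishes on the routes through $a$ coloured $1,\dots,1,\mathbf1,\mathbf0,0,\dots,0$. So $\bar g(p',a)\le\eta$ by (b). Thus $S_g\subseteq S(t)$, that is, $t\in T_g$. Then $a$ covers $p$, contrary to $a\in X$.

Hence $a_g\ne a$. So $a_g$ is a partner of $a$, and is level. By the choice of the home, $\bar g(p_g,a_g)\ge\bar g(p,a)$. Applying (b) to the monochromatic routes through $a_g$, and using (7), gives

$$w_g\sum_{R\text{ monochromatic}}g(p_g,R)\ \ge\ Mw_g\big(\bar g(p_g,a_g)-\eta\big)\ \ge\ \frac M{4c}.\tag{8}$$

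Different isolated arcs of $X$ yield different functions $g$, because $\Gamma(g,p)=\{a\}$. On the other hand, by (b), each of the $ND$ arcs leaving $V_0$ lies on at most $2M$ monochromatic routes. Since $f_{t,\sigma}\le1$ on such routes,

$$\sum_{p'\in H}\ \sum_{R\text{ monochromatic}}f_{t,\sigma}(p',R)\le2hNDM.$$

Comparison with (8) shows that $\sigma$ isolates at most $8chND=8chm/L$ arcs of $X$.

Now take expectations over $\sigma$. By (6) and Step 3,

$$2^{-c-3}|X|\le 8chm/L+o(m).$$

By the choice of $L$, $|X|\le\varepsilon m/2+o(m)\le\varepsilon m$ for large $D$. Adding the arcs that are not regular gives (5). ∥

*Proof of Theorem 2.* We may assume $\varepsilon<1$. Suppose first that $S\cap T=\emptyset$, and apply Lemma 4 with $\varepsilon/(8hb)$ in place of $\varepsilon$. By Lemma 3, every formulation of $C$ has size at least $(b-\varepsilon/2)m-1$. Since $|E|=m+(|S|+|T|)N=(1+o(1))m$, the claim follows for all large $D$.

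If some terminals are both sources and sinks, build the network with two copies of each and then identify the copies. Every $H$-path and every directed cycle uses an arc entering $V_0$. Adding the equation $x(\text{arcs entering }V_0)=1$ to a formulation of $C$ therefore yields a formulation of the polytope just treated, of the same size. ∥

## 3. An Application: The Price of Keeping the Multipliers

In a larger model the multipliers $\lambda_p$ may carry costs or occur in other constraints. One then needs

$$\widehat C:=\operatorname{conv}\bigcup(P_p\times\{e_p\}:p\in H)\subseteq\mathbb R^E\times\mathbb R^H.$$

A *star* is a set of pairs with a common source or a common sink, which is the situation of [2]. Let $\tau(H)$ be the least number of stars with union $H$. This is the vertex cover number of $H$, viewed as a bipartite graph between sources and sinks. Applying the result of [2] to one star at a time turns out to be asymptotically optimal in the worst case.

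**Theorem 5.** *In every network, $\widehat C$ has a formulation of size $\tau(H)|E|+|H|$. For every $H$ and $\varepsilon>0$ there are arbitrarily large networks in which every formulation of $\widehat C$ has size at least $(\tau(H)-\varepsilon)|E|$.*

*Proof.* Partition $H$ into stars $H_1,\dots,H_\tau$ and impose

$$x=\sum_jx^j,\qquad Ax^j=\sum_{(s,t)\in H_j}\lambda_{st}(e_s-e_t),\qquad\sum_p\lambda_p=1,\qquad x^j,\lambda\ge0.$$

A decomposition of $x^j$ gives the paths of each pair $p\in H_j$ total weight $\lambda_p$. So this is a formulation of $\widehat C$.

By König's theorem, $H$ contains a set $H'$ of $\tau$ pairs with distinct sources and distinct sinks. No biclique of $H'$ contains two pairs, so $b(H')=\tau$. Take a network given by Theorem 2 for $H'$ and $\varepsilon/2$. Add the missing terminals and one arc $(s,t)$ for each pair of $H\setminus H'$.

Setting the new arc variables and the multipliers of these pairs to zero turns any formulation of $\widehat C$ into a formulation of the convex hull for $H'$. At most $|H|$ arcs were added, so the bound follows for large networks. ∥

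For example, let $H$ consist of all ordered pairs of $k\ge2$ distinct terminals. Then $\tau(H)=k$. By de Caen, Gregory and Pullman [4], $b(H)$ is the least $b$ with $\binom b{\lfloor b/2\rfloor}\ge k$, which is $(1+o(1))\log_2k$. With 20 terminals, the asymptotic worst-case number of inequalities per arc is thus exactly 20 with the multipliers and exactly 6 without them.

The *fractional* biclique cover number of this $H$ is at most 4, as a random split of the terminals shows. So the integer $b$ of Theorem 2 can exceed its fractional counterpart by an unbounded factor, even though a formulation has arbitrarily many arcs over which to average.

## 4. Another Application: Multicut and Multiway Cut Relaxations

The standard relaxation of the directed multicut problem has the feasible set

$$Y:=\{y\in\mathbb R^E_+\mid y(P)\ge1\text{ for every }H\text{-path }P\}.$$

**Theorem 6.** *In every network, $Y$ has a formulation of size $(b(H)+1)|E|$. If $S\cap T=\emptyset$, then for every $\varepsilon>0$ there are arbitrarily large acyclic networks in which every formulation of $Y$ has size at least $(b(H)-\varepsilon)|E|$.*

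*Proof.* For each biclique of a minimum cover, take node potentials $\pi^j$ equal to 0 on $S_j$ and to 1 on $T_j$. Impose $y\ge0$ and $y_{uv}\ge\pi^j_v-\pi^j_u$. Summing along paths shows that $y\in Y$. Conversely, for $y\in Y$ let $\pi^j_v$ be the minimum of 1 and the $y$-distance from $S_j$ to $v$.

For the lower bound, use the networks of Section 2. Let $y$ be the coefficient vector of $f_{t,\sigma}$, increased by 1 on every arc entering $T$. Then $y\ge0$, and $y(P)-1=f_{t,\sigma}(P)$ for every $H$-path $P$. So $y\in Y$, and Lemma 3 applies to $Y$ and the transpose of $F$. The bound follows from Lemma 4 as before. ∥

Finally, we show that for undirected multiway cut a logarithmic factor is already needed on graphs with $O(k)$ nodes. Let $Y_{n,k}$ be the set of nonnegative edge lengths on the complete graph with $n$ nodes and $k$ terminals, under which every path between distinct terminals has length at least 1. Here the proof is a dimension count, independent of Lemma 4.

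**Theorem 7.** *Let $2\le k\le n/2$ and $q:=\lfloor(n-k)/2\rfloor$. The least size $r$ of a formulation of $Y_{n,k}$ satisfies*

$$\tfrac12q^2\log_2k-1\ \le\ r\ \le\ n(n-1)\lceil\log_2k\rceil .$$

*In particular, $r=\Theta(n^2\log k)$.*

*Proof.* The upper bound uses the folklore device of numbering the terminals in binary. For each digit $j$, take potentials $\pi^j$ equal to that digit at each terminal, and impose $y_{uv}\ge|\pi^j_u-\pi^j_v|$. This is exact by the argument for Theorem 6.

For the lower bound, take disjoint sets $U,W$ of $q$ nonterminals each. Consider the paths $(s,u',v',s')$, where $s\ne s'$ are terminals, $u'\in U$ and $v'\in W$. Arrange them in a $q\times q$ array of *cells*, by row $u'$ and column $v'$. The union of row $u$ and column $v$ is the *cross* at $(u,v)$. With brackets denoting indicators, define for each terminal $t$

$$\rho_{tu}:=[u'=u][s\ne t],\qquad\chi_{tv}:=[v'=v][s'\ne t],\qquad f_{tuv}:=\rho_{tu}+\chi_{tv}-[u'=u][v'=v].$$

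Both $\rho_{tu}$ and $f_{tuv}$ have the form $y(P)-1$ with $y\in Y_{n,k}$. To see this, place the terminals at the leaves of a star with legs of length $1/2$. Place $u$, respectively both $u$ and $v$, at the leaf of $t$. Place all other nodes at the centre, and let $y$ be the resulting distance. By Lemma 3, all these functions are nonnegative combinations of at most $r+1$ nonnegative functions.

Call one of the latter *straight* if its support lies in one row or one column, and *bent* otherwise. The support of a bent function meets two cells in different rows and different columns, so it lies in at most two crosses. Let $n_{uv}$ be the number of bent functions supported in the cross at $(u,v)$.

Let $\mathcal L$ be the span of the straight functions, and let $\mathcal L_{uv}$ consist of its members that vanish outside the cell $(u,v)$. These subspaces are independent, so

$$\sum_{u,v}\,(n_{uv}+\dim\mathcal L_{uv})\le2(r+1).\tag{9}$$

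Also $\rho_{tu}\in\mathcal L$, since only functions supported in row $u$ can occur in its representation.

Fix $(u,v)$. As $f_{tuv}$ vanishes outside the cross, we can write $f_{tuv}=R_t+C_t+B_t$. Here $R_t$ collects the terms supported in row $u$, $C_t$ the other terms supported in column $v$, and $B_t$ the bent terms. Put $z_t:=\rho_{tu}-R_t\in\mathcal L$.

The function $z_t$ vanishes outside row $u$, and equals $B_t$ on the cells of row $u$ other than $(u,v)$. Consider the linear map that restricts the span of the $z_t$ to the complement of the cell $(u,v)$. Its image has dimension at most $n_{uv}$, and its null space lies in $\mathcal L_{uv}$. Hence the $z_t$ span a space of dimension $d\le n_{uv}+\dim\mathcal L_{uv}$.

On the cell $(u,v)$, the inequalities $0\le R_t\le f_{tuv}$ give

$$[s'=t]\ \le\ z_t\ \le\ [s\ne t].$$

For $t\ne t'$, evaluation at the path $(t',u,v,t)$ is therefore a linear functional that equals 1 at $z_t$, equals 0 at $z_{t'}$, and lies in $[0,1]$ at all $k$ of these points.

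Danzer and Grünbaum [6] proved that a set in $\mathbb R^d$ has at most $2^d$ points if any two of them lie on distinct parallel hyperplanes enclosing the set. Thus $d\ge\log_2k$ for each of the $q^2$ cells, and (9) gives the lower bound. ∥
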